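\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{Minimal Traps of Switching Faults in Synergistic Control with Application to Attitude Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A centrally synergistic hybrid controller keeps its target stable when the switch freezes. This work asks what remains when the switch fires wrongly. We call \emph{trap} the set of initial states from which some switching signal prevents convergence. Consider finitely many locally Lipschitz, forward complete modes on an $n$-manifold that can jointly steer every state to the target, and one of which stabilizes it locally. We prove that the trap has Hausdorff dimension at least $n-k$, where $k$ is the connectivity of the manifold relative to the target. For antipodal points on $\mathbb{S}^n$, and for a point of $\mathrm{SO}(3)$, the trap contains an open set. Conversely, for a fully actuated first-order system on a closed manifold of dimension $n\neq4$ with a point target, a smooth centrally synergistic controller attains the bound. The trap can therefore be given measure zero exactly when the manifold is simply connected. In dimension four, this equivalence holds once one angle is added to the state. For antipodal points we give an explicit consistent controller whose trap is computed exactly and has arbitrarily small volume, and we extend it to attitude tracking.
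\end{abstract}

\section{Introduction}

Pointing a sensor and orienting a spacecraft are stabilization tasks on compact manifolds. The target is one point of $\mathbb{S}^2$ in the first case, and a pair of antipodal unit quaternions in the second. Continuous feedback cannot accomplish either task globally \cite{Bhat2000,Sanfelice2006}, so controllers that switch among several feedback laws, or \emph{modes}, are used. In this work, we determine how much of the state space must be exposed to a malfunction of the switch.

Synergistic control assigns a potential function to each mode and changes the mode when another potential is sufficiently lower \cite{MST2020}. The potentials are commonly obtained by warping one basic function, on spheres \cite{Mayhew2010} and on $\mathrm{SO}(3)$ \cite{Berkane2017}. The method has also been used on general manifolds \cite{Abdelgalil2024,Jirwankar2026}. Tong and Cheng \cite{Tong2023} drew attention to switching faults. They constructed a \emph{centrally} synergistic family for antipodal points on $\mathbb{S}^n$, in which every mode stabilizes both points. Their controller thus keeps the target asymptotically stable when the switch cannot be triggered.

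A logic with wrong parameters may also trigger when it should not, and its errors then depend on the state. The relevant object is the set of initial states from which \emph{some} switching signal prevents convergence. We call it the \emph{trap}. Known results on basins of differential inclusions \cite{Mayhew2011} prevent it from being empty. However, a continuous gradient feedback fails only on a set of measure zero. It is natural to ask whether a hybrid controller can be global when healthy and still fail only on a null set when faulty.

To our knowledge, this question has not been studied. Density methods give almost global convergence for each fixed signal in a given class \cite{Karabacak2020}, but the exceptional set may vary with the signal. Baryshnikov \cite{Baryshnikov2023} bounds the homology of the set that must be cut out to allow continuous stabilization. States that can be steered to several attractors are studied in \cite{Colonius2000}; for a disconnected target, our obstruction is close to the observation that such states form an open set. These results do not give the least size of the trap.

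We make three contributions. First, we show that the trap of every admissible family of modes (Definition~\ref{def:adm}) has dimension at least $n-k$, where $k$ is the connectivity of the state space relative to the target. The only faults needed are those with one mistimed jump. When $k=0$, as for antipodal points, the trap contains an open set. Second, we show that this bound is exact for a fully actuated first-order system with a point target on any closed manifold of dimension $n\ne4$. A null trap is then possible if and only if the manifold is simply connected. The construction warps the basic function along a vector field $Y$ that satisfies $[X,Y]=-Y$ with a descent field $X$. The main technical step is to produce such a pair from the compression theorem of Rourke and Sanderson \cite{Rourke2001}. Our modes decrease their potentials, but we do not require them to be gradients for a prescribed metric. Third, for antipodal points we give a closed-form controller with an arbitrarily small trap, for which each individual fault spoils only a great hypersphere.

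Section~\ref{sec:pre} collects the tools and states the problem. Section~\ref{sec:main} contains the main results, which Section~\ref{sec:app} applies to the rigid body. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notations and Lemmas}

Throughout, $\mathcal{M}$ is a connected smooth Riemannian $n$-manifold without boundary. The target $\mathcal{A}\subsetneq\mathcal{M}$ is a nonempty compact submanifold without boundary, for instance a finite set. A manifold is \emph{closed} if it is compact and has no boundary. We write $\mathcal{H}^d$ and $\dim_H$ for Hausdorff measure and dimension. For a vector field $X$, $XP$ is the derivative of a function $P$ along $X$, and $[X,Y]=XY-YX$. Push-forward and pull-back by a diffeomorphism $\phi$ are denoted by $\phi_*$ and $\phi^*$. On the unit sphere $\mathbb{S}^n$ we use $\Pi(x)=I-xx^\top$.

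Let $\mathbb{D}^j$ be the closed $j$-disc, $j\geq1$, and let $\mathcal{B}\subseteq\mathcal{M}$. A continuous map $g:(\mathbb{D}^j,\partial\mathbb{D}^j)\to(\mathcal{M},\mathcal{B})$ is \emph{compressible into} $\mathcal{B}$ if it is homotopic, with its boundary values fixed, to a map into $\mathcal{B}$. The pair $(\mathcal{M},\mathcal{A})$ has \emph{connectivity} $k$ if $k+1$ is the least dimension of a disc in $(\mathcal{M},\mathcal{A})$ that is not compressible into $\mathcal{A}$. A disconnected target has $k=0$. For a point target, $\pi_{k+1}(\mathcal{M})$ is the first nonzero homotopy group. On a closed manifold, $0\le k\le n-1$.

\begin{lem}[{\cite[Sec.~4.1]{Hatcher2002}}]\label{lem:comp}
If $g$ is homotopic through maps $(\mathbb{D}^j,\partial\mathbb{D}^j)\to(\mathcal{M},\mathcal{B})$ to a map into $\mathcal{B}$, then $g$ is compressible into $\mathcal{B}$.
\end{lem}

\begin{lem}\label{lem:morse}
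The following facts on Morse functions are known.
\begin{enumerate}
\item Let $\mathcal{M}$ be closed, $n\neq4$, and $\pi_j(\mathcal{M})=0$ for $1\le j\le k$. Then $\mathcal{M}$ has a Morse function with one local minimum and no critical point of index $1,\dots,k$. For $k=0$ this holds in every dimension. (See \cite{Smale1962} for $n\ge6$, \cite{Barden1965} for $n=5$, and Perelman's theorem \cite{Morgan2007} for $n=3$. The other cases are elementary.)
\item Let $W$ be a compact connected $m$-manifold such that $(W,\partial W)$ is $j$-connected, with $j\le m-4$. Then $W$ has a handle decomposition relative to $\partial W$ with no handle of index at most $j$ \cite{Wall1971}.
\end{enumerate}
\end{lem}

The next lemma is the rank-one case of the Normal Deformation Theorem, together with its first addendum. A field that is nowhere tangent to a submanifold is, in particular, nonzero on it.

\begin{lem}[{\cite[Sec.~3]{Rourke2001}}]\label{lem:RS}
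Let $S$ be a closed submanifold of codimension at least two in a closed manifold $N$. Let $Z_t$, $t\in[0,1]$, be a smooth homotopy of nowhere-zero vector fields on a neighborhood of $S$, with $Z_0$ nowhere tangent to $S$. Then there is an isotopy $S_t$ of $S=S_0$ in this neighborhood such that $Z_t$ is nowhere tangent to $S_t$ for each $t$.
\end{lem}

\begin{lem}\label{lem:straight}
Let $S$ and $N$ be as in Lemma~\ref{lem:RS}. Let $Z_0$ be a smooth field near $S$ that is nowhere tangent to $S$, and let $Z$ be a smooth field on $N$ with finitely many zeros. Then $\phi_*Z=Z_0$ near $S$ for some diffeomorphism $\phi$ of $N$ isotopic to the identity.
\end{lem}
\begin{IEEEproof}
After a preliminary isotopy, $Z$ has no zero on $S$. Since $\dim(S\times[0,1])<\dim N$, a generic homotopy $Z_t$ from $Z_0$ to $Z_1=Z$ has no zero on $S$, hence none near $S$. Extend the isotopy of Lemma~\ref{lem:RS} to an ambient isotopy $h_t$ \cite[Ch.~8]{Hirsch1976}. The fields $Z'_t=h_t^*Z_t$ are nowhere tangent to $S$, and $Z_0'=Z_0$.

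Let $E_t$ be the orthogonal complement of $\mathsf{T}S\oplus\mathbb{R}Z'_t$ in $\mathsf{T}N|_S$, and identify the bundles $E_t$ with $E_0$ smoothly in $t$. For small $(v,\xi)\in E_0\times\mathbb{R}$, let $e_t(v,\xi)$ be the point reached from $\exp v$ by following $Z'_t$ for time $\xi$. The $e_t$ form an isotopy of tubular neighborhoods of $S$, with $(e_t)_*\partial_\xi=Z'_t$. By isotopy extension, some $g$ isotopic to the identity satisfies $g\circ e_1=e_0$ near $S$. Take $\phi=g\circ h_1^{-1}$.
\end{IEEEproof}

\subsection{Problem Formulation}

A controller with a finite set $\mathbb{Q}$ of modes produces closed-loop vector fields $f_q$, $q\in\mathbb{Q}$. Their flows are denoted by $\varphi^q_t$. Our lower bound holds for any plant. Our general construction concerns the fully actuated system
\begin{equation}\label{eq:plant}
\dot x=\omega,\qquad \omega\in\mathsf{T}_x\mathcal{M},
\end{equation}
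for which the $f_q$ can be chosen freely.

\begin{defn}\label{def:adm}
A finite family of locally Lipschitz, forward complete fields $f_q$ is \emph{admissible} if
\begin{enumerate}
\item $\mathcal{A}$ is locally asymptotically stable for at least one mode;
\item from every state, some signal $q(t)$ with finitely many jumps on bounded intervals gives convergence to $\mathcal{A}$.
\end{enumerate}
\end{defn}

A smooth field is a \emph{descent field} of a function if it vanishes at the critical points and the derivative of the function along it is negative elsewhere.

\begin{defn}[cf.\ \cite{MST2020,Tong2023}]\label{def:syn}
Let $\mathcal{M}$ be closed. Let each $U(\cdot,q)$ be smooth and positive definite relative to $\mathcal{A}$, with descent field $f_q$. Put $\mu_U(x,q)=U(x,q)-\min_pU(x,p)$. The pair $(U,f)$ is \emph{centrally synergistic with gap} $\bar\delta>0$ if $\mu_U(x,q)\ge\bar\delta$ at every critical point $x\notin\mathcal{A}$ of $U(\cdot,q)$.
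\end{defn}

For $0<\delta<\bar\delta$, the healthy closed loop is
\begin{equation}\label{eq:hybrid}
\begin{cases}
\dot x=f_q(x),\ \dot q=0, & \mu_U(x,q)\le\delta,\\
x^+=x,\ q^+\in\arg\min_pU(x,p), & \mu_U(x,q)\ge\delta.
\end{cases}
\end{equation}
The set $\mathcal{A}\times\mathbb{Q}$ is globally asymptotically stable for \eqref{eq:hybrid} by \cite[Thm.~2]{MST2020}. Each jump lowers $U$ by at least $\delta$, so there are finitely many jumps. All positive critical values are at least $\bar\delta$, so every mode stabilizes $\mathcal{A}$ locally. Hence the modes of a centrally synergistic pair are admissible.

A \emph{fault signal} is a measurable map $t\mapsto\sigma(t)=(\sigma_q(t))_{q\in\mathbb{Q}}$ with $\sigma_q\ge0$ and $\sum_q\sigma_q=1$. It drives the system
\begin{equation}\label{eq:fault}
\dot x=\sum_{q\in\mathbb{Q}}\sigma_q(t)f_q(x).
\end{equation}
This model includes frozen, mistimed and chattering switches.

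\begin{defn}
Let $\mathcal{K}(\sigma)$ be the set of initial states whose solution of \eqref{eq:fault} does not converge to $\mathcal{A}$. The \emph{trap} is $\mathcal{K}=\bigcup_\sigma\mathcal{K}(\sigma)$.
\end{defn}

\begin{prob}\label{prob:1}
Find the least dimension of $\mathcal{K}$ over all admissible families, and attain it with a centrally synergistic pair.
\end{prob}

\section{Main Results}\label{sec:main}

We begin with the lower bound. We then identify a type of warping whose trap can be computed exactly, and prove that such a warping exists in the absence of saddles of index one. The last subsection returns to antipodal points.

\subsection{A Lower Bound on the Trap}

Let $p$ be a mode for which $\mathcal{A}$ is locally asymptotically stable, and let $\mathcal{B}_p$ be its basin of attraction, which is open. Define
\begin{equation}\label{eq:Kp}
\mathcal{K}_p=\{x:\ \varphi^q_t(x)\notin\mathcal{B}_p\text{ for some }q\in\mathbb{Q},\ t\ge0\}.
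\end{equation}
These are the states that are lost if the switch jumps to $p$ at a bad moment and then freezes. Clearly $\mathcal{K}_p\subseteq\mathcal{K}$. The next theorem is proved in Appendix~\ref{pf:lower}.

\begin{thm}\label{thm:lower}
Let $(\mathcal{M},\mathcal{A})$ have finite connectivity $k$, where $\mathcal{M}$ need not be compact. For every admissible family and every mode $p$ as above,
\begin{equation}
\mathcal{H}^{n-k}(\mathcal{K}_p)>0 .
\end{equation}
If $k=0$, then $\mathcal{K}_p$ has nonempty interior.
\end{thm}

\begin{rem}
General position alone gives the bound $n-k-1$, which already holds for a single continuous feedback. The additional dimension comes from the second condition in Definition~\ref{def:adm}, so it is the price of being global when healthy. The theorem applies with $k=0$ to the controller of \cite{Tong2023}. This does not contradict the local stability under a frozen switch asserted there.
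\end{rem}

\subsection{Affine Warping}

From here to the end of this section, $\mathcal{M}$ is closed.

\begin{assum}\label{ass:P}
The basic function $P:\mathcal{M}\to\mathbb{R}_{\ge0}$ is smooth and vanishes exactly on $\mathcal{A}$. Its other critical points, called \emph{undesired}, are finite in number and nondegenerate, and they have distinct values. Their least Morse index is $\iota\ge1$.
\end{assum}

Let $X$ be a descent field of $P$, and let $Y$ be a smooth field on $\mathcal{M}\setminus\mathcal{A}$. We call $(X,Y)$ \emph{adapted} if each undesired critical point $c$ is the origin of a chart $(u,s)$ in which
\begin{equation}\label{eq:model}
\begin{gathered}
P=P(c)-|u|^2+|s|^2,\\
X=u\cdot\partial_u-s\cdot\partial_s,\qquad Y=\partial_{u_1}.
\end{gathered}
\end{equation}
Adapted pairs exist by the Morse lemma and a partition of unity. We call an adapted pair \emph{affine} if the relation
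\begin{equation}\label{eq:bracket}
[X,Y]=-Y,
\end{equation}
which holds in the charts \eqref{eq:model}, holds on all of $\mathcal{M}\setminus\mathcal{A}$.

Fix $a>0$ such that $4a$ is below every positive critical value. Choose a smooth function $\chi$ that equals $0$ on $[0,a/2]$ and $1$ on $[a,\infty)$. Let $\psi_b$, $b\in\mathbb{R}$, be the flow of $\chi(P)Y$. For $\mathbb{Q}=\{-1,1\}$ and a gain $\varepsilon>0$, define
\begin{equation}\label{eq:warp}
U(x,q)=P(\psi_{q\varepsilon}(x)),\qquad f_q=\psi_{q\varepsilon}^*X .
\end{equation}
As in angular warping \cite{Mayhew2010,Berkane2017,Tong2023}, the state is displaced along a fixed flow by an amount that vanishes on the target. Here the flow of $Y$ replaces the rotation.

With each fault signal we associate $\bar\sigma=\sigma_1-\sigma_{-1}$ and
\begin{equation}\label{eq:b}
b_\sigma(t)=\varepsilon\int_t^\infty e^{t-t'}\bar\sigma(t')\,dt' .
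\end{equation}
Note that $|b_\sigma|\le\varepsilon$ and $\dot b_\sigma=b_\sigma-\varepsilon\bar\sigma$ almost everywhere. Every value in $[-\varepsilon,\varepsilon]$ equals $b_\sigma(0)$ for a signal $\bar\sigma(t)\in\{-1,1\}$ with at most one jump.

Let $\mathcal{W}$ be the union of the stable manifolds of the undesired critical points for $X$. The next theorem is proved in Appendix~\ref{pf:warp}.

\begin{thm}\label{thm:warp}
Let Assumption~\ref{ass:P} hold and let $(X,Y)$ be adapted. For all sufficiently small $\varepsilon>0$, the pair \eqref{eq:warp} has the following properties.
\begin{enumerate}
\item It is centrally synergistic with gap $4\varepsilon^2$. Moreover, $\mathcal{A}$ is locally asymptotically stable for \eqref{eq:fault}, uniformly in $\sigma$.
\item If $(X,Y)$ is affine, then
\begin{equation}\label{eq:trap}
\mathcal{K}(\sigma)=\psi_{-b_\sigma(0)}(\mathcal{W}),\qquad
\mathcal{K}=\bigcup_{|b|\le\varepsilon}\psi_b(\mathcal{W}).
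\end{equation}
In that case $\mathcal{K}$ is compact and $\dim_H\mathcal{K}\le n-\iota+1$.
\end{enumerate}
\end{thm}

\begin{rem}
For a general warping, repeated switching can spread $\mathcal{W}$ along all Lie brackets of the modes. Relation \eqref{eq:bracket} leaves only one direction of spreading. The set that a fault spoils then depends on the fault through the single number $b_\sigma(0)$.
\end{rem}

\subsection{Construction of an Affine Pair}

Pairs satisfying \eqref{eq:bracket} are familiar on projective varieties with an action of the affine group \cite{Akyildiz1989}. The next theorem, proved in Appendix~\ref{pf:affine}, requires no symmetry of $\mathcal{M}$.

\begin{thm}\label{thm:affine}
If Assumption~\ref{ass:P} holds with $\iota\ge2$, then $P$ has an affine adapted pair $(X,Y)$.
\end{thm}

The three theorems together solve Problem~\ref{prob:1} for point targets outside dimension four.

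\begin{cor}\label{cor:main}
Consider \eqref{eq:plant} on a closed manifold $\mathcal{M}$, with $\mathcal{A}=\{r\}$ and connectivity $k$.
\begin{enumerate}
\item If $n\ne4$, the minimum of $\dim_H\mathcal{K}$ over all admissible families is $n-k$. It is attained by a smooth centrally synergistic pair with two modes. The same holds for $n=4$ if $\mathcal{M}$ has a Morse function with one local minimum and no critical point of index $1,\dots,k$.
\item If $n\neq4$, an admissible family with a trap of measure zero exists if and only if $\mathcal{M}$ is simply connected. If $n=4$, such a family exists on $\mathcal{M}\times\mathbb{S}^1$, with target $\{r\}\times\mathbb{S}^1$, if and only if $\mathcal{M}$ is simply connected. In both cases it can be chosen centrally synergistic.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:lower} gives $\dim_H\mathcal{K}\ge n-k$. Take the Morse function of Lemma~\ref{lem:morse}, or the given one if $n=4$. Move its minimum to $r$, normalize the minimum value to zero, and separate the critical values by a small perturbation. Then Assumption~\ref{ass:P} holds with $\iota\ge k+1$. If $k=0$, item~1) of Theorem~\ref{thm:warp} gives a pair, and $\dim_H\mathcal{K}\le n$ trivially. If $k\ge1$, Theorems~\ref{thm:affine} and~\ref{thm:warp} give $\dim_H\mathcal{K}\le n-k$. This proves item~1). With the last assertion of Theorem~\ref{thm:lower}, it also proves item~2) for $n\ne4$.

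Let $n=4$. A noncontractible loop in $\mathcal{M}$ at $r$ gives a path in $\mathcal{M}\times\mathbb{S}^1$ that is not compressible into $\{r\}\times\mathbb{S}^1$. In that case the trap has interior points. If $\mathcal{M}$ is simply connected, let $W=(\mathcal{M}\setminus\operatorname{int}\mathbb{D}^4)\times\mathbb{S}^1$, with the disc centered at $r$. The pair $(W,\partial W)$ is $1$-connected and $\dim W=5$. By Lemma~\ref{lem:morse}, $W$ has a Morse function that is constant, minimal and regular on $\partial W$, with all indices at least two. Extend it over $\mathbb{D}^4\times\mathbb{S}^1$ as an increasing function of the squared radius, and separate the critical values. Theorems~\ref{thm:affine} and~\ref{thm:warp} then give a trap of dimension at most four in a five-dimensional space.
\end{IEEEproof}

\subsection{A Small Trap for Antipodal Points on \texorpdfstring{$\mathbb{S}^n$}{the Sphere}}

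For $\mathcal{A}=\{r,-r\}\subset\mathbb{S}^n$, the trap must contain an open set, and Theorem~\ref{thm:affine} does not apply. An explicit warping of the same kind is nevertheless available. Choose an orthonormal basis $e_0=r,e_1,\dots,e_n$, and define matrices $M$ and $D$ by
\begin{equation}
Me_i=ie_i,\qquad De_i=\sqrt{i(n+1-i)}\,e_{i-1},
\end{equation}
with $De_0=0$. We use the quadratic basic function $P(x)=x^\top Mx$ of \cite{Tong2023} and set, for $q\in\{-1,1\}$,
\begin{equation}\label{eq:poly}
\begin{aligned}
U(x,q)&=P\bigl(e^{q\varepsilon D}x/|e^{q\varepsilon D}x|\bigr),\\
f_q(x)&=-\Pi(x)(M-q\varepsilon D)x .
\end{aligned}
\end{equation}
This pair is \emph{consistent}, meaning that $U(\cdot,q)$ is even and $f_q$ is odd. To describe its trap, attach to each $x\in\mathbb{R}^{n+1}$ the polynomial
\begin{equation}
L_x(z)=\sum_{i=0}^n\binom{n}{i}^{1/2}x_iz^i .
\end{equation}
The next theorem is proved in Appendix~\ref{pf:poly}.

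\begin{thm}\label{thm:poly}
For every $n\ge1$ and $\varepsilon>0$, the pair \eqref{eq:poly} has the following properties.
\begin{enumerate}
\item It is centrally synergistic relative to $\{r,-r\}$ with gap $\bar\delta=4n\varepsilon^2/(1+4n\varepsilon^2)$.
\item Both $r$ and $-r$ are locally exponentially stable for \eqref{eq:fault}, uniformly in $\sigma$. For each $\sigma$, the set $\mathcal{K}(\sigma)$ is the great hypersphere $\{x:L_x(b_\sigma(0))=0\}$.
\item The trap consists of those $x$ for which $L_x$ has a root in $[-\varepsilon,\varepsilon]$, and
\begin{equation}\label{eq:vol}
\frac{\operatorname{vol}\mathcal{K}}{\operatorname{vol}\mathbb{S}^n}\le\frac{2\sqrt n}{\pi}\arctan\varepsilon .
\end{equation}
\end{enumerate}
\end{thm}

\section{Application to Attitude Tracking}\label{sec:app}

We first transfer a pair on $\mathbb{S}^3$ to the rigid body without enlarging the codimension or the relative volume of its trap. We then state the resulting alternatives.

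\subsection{A Look-Ahead Quaternion}

Let $\odot$ be the quaternion product, $\mathbf{i}$ the identity quaternion, $\nu(v)=[0,v^\top]^\top$, and $v^\times$ the cross-product matrix. The rigid body obeys $\dot Q=\frac12Q\odot\nu(\omega)$ and $J\dot\omega=-\omega^\times J\omega+\tau$. The reference obeys $\dot Q_d=\frac12Q_d\odot\nu(\omega_d)$, with $\omega_d$ and $\dot\omega_d$ bounded.

Let $\tilde Q=Q_d^{-1}\odot Q$, with rotation matrix $\tilde R$, and let $\tilde\omega=\omega-\tilde R^\top\omega_d$. The torque
\begin{equation}
\tau=\omega^\times J\omega+J\bigl(\alpha+\tilde R^\top\dot\omega_d-\tilde\omega^\times\tilde R^\top\omega_d\bigr)
\end{equation}
gives the error system
\begin{equation}\label{eq:err}
\dot{\tilde Q}=\tfrac12\tilde Q\odot\nu(\tilde\omega),\qquad\dot{\tilde\omega}=\alpha .
\end{equation}

Given a centrally synergistic pair $(U,f)$ on $\mathbb{S}^3$, define $w_q$ by $f_q(Q)=\frac12Q\odot\nu(w_q(Q))$. In the spirit of the composite error of \cite{Slotine1987}, put
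\begin{equation}
\hat Q=\tilde Q\odot G,\qquad G=\frac{[1,\tilde\omega^\top]^\top}{\sqrt{1+|\tilde\omega|^2}} .
\end{equation}
We apply the control law
\begin{equation}\label{eq:alpha}
\alpha_q=\tfrac12\bigl(I+\tilde\omega^\times+\tilde\omega\tilde\omega^\top\bigr)\bigl(w_q(\hat Q)-\tilde\omega\bigr),
\end{equation}
with the logic of \eqref{eq:hybrid} evaluated at $\hat Q$.

\subsection{Tracking Under Arbitrary Faults}

The next proposition is proved in Appendix~\ref{pf:att}.

\begin{prop}\label{prop:att}
Consider \eqref{eq:err} on $\mathbb{S}^3\times\mathbb{R}^3$.
\begin{enumerate}
\item For the target $\{\pm\mathbf{i}\}\times\{0\}$, the trap of every admissible family has nonempty interior. The same is true on $\mathrm{SO}(3)\times\mathbb{R}^3$ for the target $(I,0)$.
\item With the pair \eqref{eq:poly} for $n=3$ and $r=\mathbf{i}$, the law \eqref{eq:alpha} takes the same value at $\tilde Q$ and $-\tilde Q$. When healthy, it globally asymptotically stabilizes $\{\pm\mathbf{i}\}\times\{0\}$. Under faults, this set remains locally asymptotically stable, and each $\mathcal{K}(\sigma)$ is a smooth hypersurface. For each initial $\tilde\omega$, the trap contains at most the fraction $(2\sqrt3/\pi)\arctan\varepsilon$ of the initial attitudes.
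\item For the single target $(\mathbf{i},0)$, the least dimension of the trap is four. It is attained by a globally asymptotically stabilizing controller of the form \eqref{eq:alpha}.
\end{enumerate}
\end{prop}

\begin{rem}
With finitely many Lipschitz modes, one thus cannot have all three of the following: global convergence when healthy, asymptotic stability of both $\mathbf{i}$ and $-\mathbf{i}$ under a frozen switch, and a null trap. Item~2) gives up the third, by an arbitrarily small fraction of attitudes. Item~3) gives up the second, and so it unwinds.
\end{rem}

\section{Examples}\label{sec:ex}

Table~\ref{tab:1} lists some values given by Theorems~\ref{thm:lower} and~\ref{thm:poly} and Corollary~\ref{cor:main}. The four-dimensional entries have the Morse functions that the corollary requires.

\begin{table}[htb]
\centering
\caption{Least dimension of the trap for system \eqref{eq:plant}}
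\label{tab:1}
\begin{tabular}{llcc}
\hline
State space & Target & Dimension & Least $\dim_H\mathcal{K}$\\
\hline
$\mathbb{S}^n$ & $\{r,-r\}$ & $n$ & $n$\\
$\mathbb{S}^n$ & point & $n$ & $1$\\
$\mathrm{SO}(3)$ & point & $3$ & $3$\\
$(\mathbb{S}^2)^m$, $\mathbb{CP}^m$ & point & $2m$ & $2m-1$\\
$\mathrm{SU}(m)$, $m\ge2$ & point & $m^2-1$ & $m^2-3$\\
\hline
\end{tabular}
\end{table}

The pair \eqref{eq:poly} shows how a trap operates. By \eqref{eq:sol} in the Appendix, each root of $L_{x(t)}$ obeys $\dot z=z-q\varepsilon$. The healthy logic sends all roots to infinity. A faulty logic that selects $q=1$ when a given root reaches $\varepsilon/2$, and $q=-1$ when it reaches $-\varepsilon/2$, confines that root forever. It switches once every $\ln3$ time units, and its thresholds need not be exact.

This pair also illustrates the role of simple connectivity. A simple real root inside a segment survives small changes of a real polynomial, so the trap on $\mathbb{S}^n$ has interior points. With complex coefficients, the same formulas define a controller on $\mathbb{CP}^n$. Having a root on a given segment is then a condition of codimension one.

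For the rigid body, $\varepsilon=0.05$ gives the gap $\bar\delta=3/103$. For any initial velocity, more than $94\%$ of the initial attitudes then converge under every fault signal.

\section{Conclusion}\label{sec:con}

The connectivity of the state space relative to the target limits how well a hybrid controller can tolerate a faulty switch. For antipodal points and for rigid-body attitude, every admissible family exposes an open set of states, although an explicit design makes the exposed fraction of attitudes small. For fully actuated first-order systems with a point target on closed manifolds of dimension $n\neq4$, the least dimension of the trap is exactly $n-k$. We have not determined whether the extra angle is ever needed in dimension four. Nor have we determined whether the bound can always be attained by gradient feedback for a prescribed metric.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

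Suppose that $\mathcal{H}^{n-k}(\mathcal{K}_p)=0$. We show that every map $g:(\mathbb{D}^{k+1},\partial\mathbb{D}^{k+1})\to(\mathcal{M},\mathcal{A})$ is compressible into $\mathcal{A}$, which contradicts the definition of $k$.

\emph{Step 1: Subdivision.} By admissibility, each state is carried into the open set $\mathcal{B}_p$ by a finite sequence of flow segments. The same sequence carries a neighborhood of that state into $\mathcal{B}_p$. Cover $g(\mathbb{D}^{k+1})$ by finitely many such open sets $O_i$. Let $\Phi_{i,j}$ be the composition of the first $j$ segments for $O_i$, with $\Phi_{i,0}$ the identity. Each $\Phi_{i,j}$ is a locally bi-Lipschitz homeomorphism onto an open set. Hence the finite union
\[
\mathcal{Z}=\bigcup_{i,j}\Phi_{i,j}^{-1}(\mathcal{K}_p)
\]
is $\mathcal{H}^{n-k}$-null. Triangulate $\mathbb{D}^{k+1}$ so finely that $g$ maps each closed $(k+1)$-simplex $\Delta$ into some $O_{i(\Delta)}$. Let $\Gamma$ be the $k$-skeleton.

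\emph{Step 2: General position.} Embed $\mathcal{M}$ in some $\mathbb{R}^d$, and let $\operatorname{pr}$ be the projection of a tubular neighborhood onto $\mathcal{M}$. Put $g'=\operatorname{pr}(\hat g+v)$, where $\hat g$ is a smooth approximation of $g$ and $v\in\mathbb{R}^d$ is small. If $g'(\Gamma)$ meets $\mathcal{Z}$, then $v$ lies in the image of $\operatorname{pr}^{-1}(\mathcal{Z})\times\Gamma$ under the Lipschitz map $(z,y)\mapsto z-\hat g(y)$.

The product of an $\mathcal{H}^{m}$-null set with $\mathbb{R}^{l}$ is $\mathcal{H}^{m+l}$-null, and $(n-k)+(d-n)+k=d$. So these $v$ form a Lebesgue null set. We can therefore choose $g'$ with $g'(\Gamma)\cap\mathcal{Z}=\emptyset$. We take it so close to $g$ that $g'(\Delta)\subset O_{i(\Delta)}$ for all $\Delta$, and that $g'$ is homotopic to $g$ through maps into the pair $(\mathcal{M},\mathcal{B}_p)$.

\emph{Step 3: Compression of each simplex.} Apply the flow segments of $O_i$, $i=i(\Delta)$, to $g'|_\Delta$. This homotopy ends in $\mathcal{B}_p$. For $x\in g'(\partial\Delta)$, the $j$-th segment starts at $\Phi_{i,j-1}(x)\notin\mathcal{K}_p$. By \eqref{eq:Kp}, that whole segment lies in $\mathcal{B}_p$. So $\partial\Delta$ is mapped into $\mathcal{B}_p$ throughout, and $g'|_\Delta$ is compressible into $\mathcal{B}_p$ by Lemma~\ref{lem:comp}.

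These compressions fix $\Gamma$, so they combine into a compression of $g'$. By Lemma~\ref{lem:comp} again, $g$ is homotopic with fixed boundary values to a map $g''$ into $\mathcal{B}_p$.

\emph{Step 4: Compression into the target.} The flow of $f_p$ maps $\mathcal{A}$ into itself and attracts compact subsets of $\mathcal{B}_p$ uniformly. It therefore carries $g''$ into a tubular neighborhood of $\mathcal{A}$, which deformation retracts onto $\mathcal{A}$. The boundary of the disc stays in $\mathcal{A}$ during both deformations. By Lemma~\ref{lem:comp}, $g$ is compressible into $\mathcal{A}$. This proves the first assertion.

Finally, let $k=0$ and suppose only that $\mathcal{K}_p$ has empty interior. It is the countable union of the closed sets $\{x:\varphi^q_{[0,T]}(x)\not\subset\mathcal{B}_p\}$, with $q\in\mathbb{Q}$ and $T\in\mathbb{N}$. Hence it is meager, and so are $\mathcal{Z}$ and $\operatorname{pr}^{-1}(\mathcal{Z})$. Since $\Gamma$ is finite, the vectors $v$ excluded in Step~2 form a meager set. By Baire's theorem a suitable $v$ exists, and Steps~3 and~4 give the same contradiction.

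\section{Proof of Theorem~\ref{thm:warp}}\label{pf:warp}

Take $\varepsilon$ so small that the following conditions hold:
\begin{itemize}
\item[(a)] $|P\circ\psi_b-P|<a$ for $|b|\le\varepsilon$;
\item[(b)] $\psi_b(c)$ lies in the chart \eqref{eq:model} for $|b|\le2\varepsilon$ and each undesired critical point $c$;
\item[(c)] $f_qP<0$ on $\{0<P\le2a\}$ for $q=\pm1$.
\end{itemize}
Condition (c) can be met because $f_q=X$ on $\{P<a/2\}$, while $f_q\to X$ uniformly on the compact set $\{a/2\le P\le2a\}$ as $\varepsilon\to0$.

The function $U(\cdot,q)$ and the field $f_q$ are the pull-backs of $P$ and $X$ by a diffeomorphism that fixes $\mathcal{A}$. So $U(\cdot,q)$ is positive definite relative to $\mathcal{A}$, with descent field $f_q$. Its undesired critical points are the points $x=\psi_{-q\varepsilon}(c)$. By (b) and \eqref{eq:model},
\[
U(x,q)-U(x,-q)=P(c)-P(\psi_{-2q\varepsilon}(c))=4\varepsilon^2 .
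\]
By (c), $P$ is a common strict Lyapunov function on $\{P\le2a\}$. This proves item~1). It also shows that every solution of \eqref{eq:fault} that enters $\{P\le2a\}$ converges to $\mathcal{A}$.

Now let the pair be affine. If $P(x)\ge2a$ and $|b|\le\varepsilon$, then $P(\psi_b(x))>a$ by (a), so the cutoff is inactive. At such $x$ we have $\psi_b^*Y=Y$ and $\frac{d}{db}\psi_b^*X=\psi_b^*[Y,X]=Y$. Hence
\begin{equation}\label{eq:conj}
\psi_b^*X=X+bY\quad\text{on }\{P\ge2a\},\quad|b|\le\varepsilon .
\end{equation}
In this region, \eqref{eq:fault} reads $\dot x=X+\varepsilon\bar\sigma Y$.

Let $x(t)$ be an absolutely continuous curve in $\{P\ge2a\}$. Write $b=b_\sigma$ and $y(t)=\psi_{b(t)}(x(t))$. Then
\[
\dot y=d\psi_b\bigl(\dot x+\dot b\,Y(x)\bigr),\quad X(y)=d\psi_b\bigl(X(x)+bY(x)\bigr),
\]
where the second identity is \eqref{eq:conj}. Since $b-\dot b=\varepsilon\bar\sigma$, the curve $x$ solves \eqref{eq:fault} if and only if $\dot y=X(y)$.

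If a solution $x$ does not converge to $\mathcal{A}$, it stays in $\{P>2a\}$. Then $y$ is an orbit of $X$ in $\{P>a\}$, so $y(0)\in\mathcal{W}$. Conversely, an orbit $y$ of $X$ in $\mathcal{W}$ stays in $\{P>4a\}$. Then $x=\psi_{-b}(y)$ stays in $\{P>3a\}$ and solves \eqref{eq:fault}. This proves \eqref{eq:trap}.

The set $\mathcal{W}$ is compact, being the complement of the basin of $\mathcal{A}$ for $X$. It is a finite union of immersed manifolds of dimension at most $n-\iota$. Thus $\mathcal{K}$ is a compact smooth image of $[-\varepsilon,\varepsilon]\times\mathcal{W}$, of dimension at most $n-\iota+1$.

\section{Proof of Theorem~\ref{thm:affine}}\label{pf:affine}

Let $\varphi_t$ be the flow of $X$. Relation \eqref{eq:bracket} is equivalent to the transport law
\begin{equation}\label{eq:transport}
Y(\varphi_t(x))=e^{-t}\,d\varphi_t\,Y(x).
\end{equation}
We transport $Y$ downward from the maximum of $P$. Just above each saddle we alter $X$, so that $Y$ arrives in the form \eqref{eq:model}.

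Let $c_1,\dots,c_m$ be the undesired critical points, with values $\gamma_1>\dots>\gamma_m$. Put $\gamma_0=\infty$ and $\gamma_{m+1}=0$. Start with any descent field $X$ that has the form \eqref{eq:model} near every $c_i$. Suppose that $Y$ is smooth on $\{P>\gamma_j\}$, satisfies \eqref{eq:bracket} there, and has the form \eqref{eq:model} near $c_1,\dots,c_{j-1}$. This is vacuous for $j=1$. We shall obtain the same statement for $j+1$, changing $X$ only away from the critical points. The case $j=m+1$ is the theorem.

Write $c=c_j$. Choose $\rho>0$ so small that $P$ and $X$ have the form \eqref{eq:model} for $|u|,|s|\le2\rho$, and that $\ell'=\gamma_j+\rho^2<\gamma_{j-1}$. Choose $\ell\in(\ell',\gamma_{j-1})$ and put
\[
N=P^{-1}(\ell),\quad N'=P^{-1}(\ell'),\quad S=\{u=0,\ |s|=\rho\}.
\]
If $c$ is a local maximum, go directly to Step~4. Otherwise, $S$ is a sphere in $N'$ whose codimension equals the index of $c$. This codimension is at least two.

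\emph{Step 1: The data on the two levels.} Along $N$, write $Y=Z+hX$, with $Z$ tangent to $N$. Along $N'$ near $S$, write $\partial_{u_1}=Z_0+h_0X$, with $Z_0$ tangent to $N'$. On $S$ we have $Z_0=\partial_{u_1}$, which is nowhere tangent to $S$.

The field $Z$ has finitely many zeros. Indeed, its zeros are the points of $N$ where $X$ and $Y$ are linearly dependent. By \eqref{eq:transport}, dependence is preserved along orbits. Each backward orbit from $N$ tends to some $c_i$ with $i<j$, within the set $\{s=0\}$ of its chart. In that set, $X$ and $Y$ are dependent only on the $u_1$-axis, which contains two nonconstant orbits. Each orbit meets $N$ at most once, so $Z$ has at most $2(j-1)$ zeros.

\emph{Step 2: Freedom between the levels.} Use the orbits of $X$ to identify the slab $\{\ell'\le P\le\ell\}$ with $N\times[0,1]$, and $N'$ with $N$. We do this so that $P$ is a decreasing function of the second coordinate $\lambda$. Then $X=\beta^{-1}\partial_\lambda$ for some function $\beta>0$.

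Let $\phi$ be any diffeomorphism of $N$ isotopic to the identity, and let $\vartheta:N\to(0,\infty)$ be any smooth function. We claim that $X$ can be changed in the interior of the slab so that the orbit from $y\in N$ reaches $N'$ at $\phi(y)$, after time $\vartheta(y)$.

Take an isotopy $\phi_\lambda$ from the identity to $\phi$ that is constant near both ends, and put $F(y,\lambda)=(\phi_\lambda(y),\lambda)$. Let $\kappa(\lambda)\in[0,1]$ be a smooth bump function that vanishes near the ends and satisfies $\int_0^1(1-\kappa)\,\beta\circ F\,d\lambda<\vartheta$ on $N$. There is then a unique smooth function $\beta_1(y)>0$ such that
\[
\tilde\beta=(1-\kappa)\,\beta\circ F+\kappa\beta_1
\quad\text{satisfies}\quad\int_0^1\tilde\beta\,d\lambda=\vartheta .
\]
The field $F_*(\tilde\beta^{-1}\partial_\lambda)$ decreases $P$, equals $X$ near both ends, and has the claimed property.

For this new field, still denoted by $X$, we have $\phi(y)=\varphi_{\vartheta(y)}(y)$. Differentiation gives $d\phi\,Z=d\varphi_\vartheta Z+(Z\vartheta)X$. Transporting $Y$ from $N$ by \eqref{eq:transport} therefore yields
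\begin{equation}\label{eq:arrive}
Y(\phi(y))=e^{-\vartheta}\bigl(d\phi\,Z+(h-Z\vartheta)X\bigr).
\end{equation}

\emph{Step 3: Matching the normal form.} By \eqref{eq:arrive}, we obtain $Y=\partial_{u_1}$ along a neighborhood of $S$ in $N'$ provided that, near $\phi^{-1}(S)$,
\begin{equation}\label{eq:match}
d\phi\,Z=e^{\vartheta}Z_0\circ\phi,\qquad Z\vartheta=h-e^{\vartheta}h_0\circ\phi .
\end{equation}
By Step~1 and Lemma~\ref{lem:straight}, some $\phi'$ isotopic to the identity satisfies $\phi'_*Z=Z_0$ near $S$.

The hypersurface $H=N'\cap\{u_1=0\}$ contains $S$ and is transverse to $Z_0$ near $S$. Flowing out of $H$ along $Z_0$ gives product coordinates $(w,\xi)$ near $S$, with $w\in H$ and $Z_0=\partial_\xi$. Pull them back by $\phi'$ to a neighborhood of $\phi'^{-1}(S)$, where $Z=\partial_\xi$ as well. For a map of the form $\phi(w,\xi)=(w,\zeta(w,\xi))$, the conditions \eqref{eq:match} become
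\begin{equation}
\partial_\xi\zeta=e^{\vartheta},\qquad
\partial_\xi\vartheta=h(w,\xi)-e^{\vartheta}h_0(w,\zeta).
\end{equation}
This is an ordinary differential equation in $\xi$ with parameter $w$. With $\zeta(w,0)=0$ and $\vartheta(w,0)=1$, it has a smooth solution for $w$ near the compact set $S$ and $|\xi|$ small.

Since $\partial_\xi\zeta>0$, the maps $(w,\xi)\mapsto(w,(1-t)\xi+t\zeta)$, $t\in[0,1]$, form an isotopy of embeddings of a neighborhood of $S$ that fixes $S$. By isotopy extension, its final map agrees near $S$ with a diffeomorphism $\phi''$ of $N'$ isotopic to the identity. Put $\phi=\phi''\circ\phi'$. Extend $\vartheta$ from a smaller neighborhood of $\phi^{-1}(S)$ to a positive smooth function on $N$. Then \eqref{eq:match} holds, and we change $X$ as in Step~2.

\emph{Step 4: Extension across the critical point.} Keep $Y$ on $\{P>\ell\}$, and define it anew by \eqref{eq:transport} on the open invariant set $\Omega=\bigcup_t\varphi_t(\{P>\ell\})$. Each orbit in $\Omega$ meets $\{P>\ell\}$ in one time interval, on which \eqref{eq:transport} already holds. So $Y$ is well defined and smooth on $\Omega$. Every backward orbit from $\{P>\gamma_{j+1}\}$ tends to one of $c_1,\dots,c_j$. Hence $\{P>\gamma_{j+1}\}$ is covered by $\Omega$ and the unstable manifold of $c$.

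If $c$ is a local maximum, its unstable manifold is open and disjoint from $\Omega$. Define $Y$ on it by transporting $\partial_{u_1}$ from a small coordinate ball around $c$.

Otherwise, let $O$ be a small coordinate ball around $c$. The field $X$ has not been changed on $\{P\le\ell'\}$. For $(u,s)\in O$ with $s\ne0$, the backward orbit $(e^{-t}u,e^ts)$ therefore reaches $N'$ inside the chart. If $O$ is small enough, it does so in the neighborhood of $S$ where $Y=\partial_{u_1}$. Since $\partial_{u_1}$ also obeys \eqref{eq:transport}, we get $Y=\partial_{u_1}$ on $O\cap\{s\neq0\}$, which is open and dense in $O$.

Each smooth field $e^{-t}(\varphi_t)_*\partial_{u_1}$ on $\varphi_t(O)$ thus agrees with $Y$ on an open dense subset of its domain. By continuity, these fields agree with $Y$ and with one another on all overlaps. Their domains cover the unstable manifold of $c$.

In both cases we obtain a smooth field $Y$ on $\{P>\gamma_{j+1}\}$ that satisfies \eqref{eq:bracket} and has the form \eqref{eq:model} near $c_1,\dots,c_j$. This completes the induction.

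\section{Proof of Theorem~\ref{thm:poly}}\label{pf:poly}

The definitions give $L_{Mx}=zL_x'$ and $L_{Dx}=L_x'$. Consequently,
\begin{equation}
L_{e^{bD}x}(z)=L_x(z+b),\qquad e^{-bD}Me^{bD}=M-bD .
\end{equation}
The flow of $f_q$ is the normalized linear flow of $-(M-q\varepsilon D)$. So $f_q$ is the pull-back of the descent field $-\Pi(x)Mx$ of $P$ by the diffeomorphism $x\mapsto e^{q\varepsilon D}x/|e^{q\varepsilon D}x|$, which fixes $\pm r$. Thus $U(\cdot,q)$ is positive definite relative to $\{r,-r\}$, with descent field $f_q$.

The undesired critical points of $P$ are $\pm e_j$, $1\le j\le n$. At the corresponding critical point $x$ of $U(\cdot,q)$, we have $U(x,q)=j$ and $U(x,-q)=P(y)$. Here $y$ is a unit vector with $L_y$ proportional to $(z-2q\varepsilon)^j$. Hence $y_i=0$ for $i>j$, and
\[
y_{j-1}^2/y_j^2=4\varepsilon^2j(n+1-j)\ge4n\varepsilon^2 .
\]
It follows that $y_j^2\le1/(1+4n\varepsilon^2)$, and therefore
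\[
j-P(y)=\sum_{i<j}(j-i)y_i^2\ge1-y_j^2\ge\bar\delta .
\]
This proves item~1).

The solution of \eqref{eq:fault} from $x$ is $\xi/|\xi|$, where $\dot\xi=-(M-\varepsilon\bar\sigma D)\xi$ and $\xi(0)=x$. Equivalently, $\partial_tL_\xi=-(z-\varepsilon\bar\sigma)\partial_zL_\xi$. With $b=b_\sigma$, direct differentiation shows that
\begin{equation}\label{eq:sol}
L_{\xi(t)}(z)=L_x\bigl(b(0)+e^{-t}(z-b(t))\bigr).
\end{equation}
The linear map $x\mapsto\xi(t)-L_x(b(0))\,r$ therefore annihilates $r$ and has norm at most $Ce^{-t}$, with $C$ depending only on $n$ and $\varepsilon$. For $x$ near $\pm r$, the number $L_x(b(0))$ is near $\pm1$, uniformly in $\sigma$. This gives uniform local exponential stability.

More generally, if $L_x(b(0))\ne0$, the solution converges to $\operatorname{sign}(L_x(b(0)))\,r$. If $L_x(b(0))=0$, then $L_{\xi(t)}(b(t))=0$ for all $t$. The solution then stays in the compact set of unit vectors whose polynomial has a root in $[-\varepsilon,\varepsilon]$, and this set excludes $\pm r$. This proves item~2). Since $b_\sigma(0)$ ranges over $[-\varepsilon,\varepsilon]$, it also gives the description of $\mathcal{K}$.

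For $x$ uniformly distributed on $\mathbb{S}^n$, the real roots of $L_x$ have expected density $\sqrt n/(\pi(1+z^2))$ \cite[Sec.~3.1]{Edelman1995}. The probability of a root in $[-\varepsilon,\varepsilon]$ is at most the integral of this density over that interval. This is \eqref{eq:vol}.

\section{Proof of Proposition~\ref{prop:att}}\label{pf:att}

In item~1), the first target is disconnected and the second state space is not simply connected. So $k=0$ in both cases, and Theorem~\ref{thm:lower} applies.

Let $(U,f)$ be centrally synergistic on $\mathbb{S}^3$ with target $\mathcal{A}$, and put $w=\sum_q\sigma_qw_q(\hat Q)$. The vector $\tilde\omega$ is the ratio of the vector part of $G$ to its scalar part. Differentiating this ratio shows that $\dot G=\frac12G\odot\nu(v)$ is equivalent to $\dot{\tilde\omega}=\frac12(I+\tilde\omega^\times+\tilde\omega\tilde\omega^\top)v$. By \eqref{eq:alpha}, this holds with $v=w-\tilde\omega$. Since $G$ commutes with $\nu(\tilde\omega)$, we obtain
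\begin{align}
\dot{\hat Q}&=\tfrac12\hat Q\odot\nu(w)=\sum_q\sigma_qf_q(\hat Q),\label{eq:casc1}\\
\tfrac{d}{dt}|\tilde\omega|^2&=(1+|\tilde\omega|^2)\,\tilde\omega^\top(w-\tilde\omega).\label{eq:casc2}
\end{align}
The map $(\tilde Q,\tilde\omega)\mapsto(\hat Q,\tilde\omega)$ is a diffeomorphism that fixes $\mathcal{A}\times\{0\}$. By \eqref{eq:casc1}, $\hat Q$ obeys \eqref{eq:fault} under a fault, and \eqref{eq:hybrid} when the logic is healthy.

Equation \eqref{eq:casc2} gives $|\tilde\omega(t)|\le\max\{|\tilde\omega(0)|,\sup|w|\}$ and $\limsup|\tilde\omega|\le\limsup|w|$. The functions $w_q$ are continuous and vanish on $\mathcal{A}$. Hence stability passes from $\hat Q$ to the full state, and the full state converges to $\mathcal{A}\times\{0\}$ if and only if $\hat Q$ converges to $\mathcal{A}$. In the coordinates $(\hat Q,\tilde\omega)$, the spoiled sets and the trap are therefore the products of those of $(U,f)$ with $\mathbb{R}^3$.

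For item~2), apply Theorem~\ref{thm:poly}. The fields $f_q$ are odd, so $w_q$ and $\alpha_q$ are even in $\tilde Q$. For fixed $\tilde\omega$, the map $\tilde Q\mapsto\hat Q$ is an isometry of $\mathbb{S}^3$, so \eqref{eq:vol} gives the stated fraction.

For item~3), the function $P(Q)=1-\mathbf{i}^\top Q$ satisfies Assumption~\ref{ass:P} with $\iota=3$. Theorems~\ref{thm:affine} and~\ref{thm:warp} give a pair whose trap is a smooth arc, and its product with $\mathbb{R}^3$ has dimension four. The state space has dimension six and connectivity two, so Theorem~\ref{thm:lower} excludes any smaller value.

\begin{thebibliography}{99}

\bibitem{Bhat2000}
S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, pp. 63--70, 2000.

\bibitem{Sanfelice2006}
R.~G. Sanfelice, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points,'' in \emph{Proc. American Control Conference}, 2006, pp. 3352--3357.

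\bibitem{MST2020}
C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel, ``Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping,'' arXiv:2009.03815, 2020.

\bibitem{Mayhew2010}
C.~G. Mayhew and A.~R. Teel, ``Hybrid control of spherical orientation,'' in \emph{Proc. 49th IEEE Conference on Decision and Control}, 2010, pp. 4198--4203.

\bibitem{Berkane2017}
S.~Berkane and A.~Tayebi, ``Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, pp. 495--501, 2017.

\bibitem{Abdelgalil2024}
M.~Abdelgalil and J.~I. Poveda, ``Hybrid minimum-seeking in synergistic Lyapunov functions: Robust global stabilization under unknown control directions,'' arXiv:2408.04882, 2024.

\bibitem{Jirwankar2026}
P.~P. Jirwankar, D.~E. Ochoa, and R.~G. Sanfelice, ``Geometric hybrid dynamical systems: Part I -- Modeling and stability,'' arXiv:2609.17687, 2026.

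\bibitem{Tong2023}
X.~Tong and S.~S. Cheng, ``Global stabilization of antipodal points on $n$-sphere with application to attitude tracking,'' arXiv preprint, June 2023.

\bibitem{Mayhew2011}
C.~G. Mayhew and A.~R. Teel, ``On the topological structure of attraction basins for differential inclusions,'' \emph{Systems \& Control Letters}, vol.~60, pp. 1045--1050, 2011.

\bibitem{Karabacak2020}
\"O.~Karabacak, A.~K{\i}v{\i}lc{\i}m, and R.~Wisniewski, ``Almost global stability of nonlinear switched systems with time-dependent switching,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~7, 2020.

\bibitem{Baryshnikov2023}
Y.~Baryshnikov, ``Topological perplexity of feedback stabilization,'' \emph{Journal of Applied and Computational Topology}, vol.~7, pp. 75--87, 2023.

\bibitem{Colonius2000}
F.~Colonius and W.~Kliemann, \emph{The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{Rourke2001}
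C.~Rourke and B.~Sanderson, ``The compression theorem II: Directed embeddings,'' \emph{Geometry \& Topology}, vol.~5, pp. 431--440, 2001.

\bibitem{Hatcher2002}
A.~Hatcher, \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{Smale1962}
S.~Smale, ``On the structure of manifolds,'' \emph{American Journal of Mathematics}, vol.~84, pp. 387--399, 1962.

\bibitem{Barden1965}
D.~Barden, ``Simply connected five-manifolds,'' \emph{Annals of Mathematics}, vol.~82, pp. 365--385, 1965.

\bibitem{Morgan2007}
J.~Morgan and G.~Tian, \emph{Ricci Flow and the Poincar\'e Conjecture}. American Mathematical Society, 2007.

\bibitem{Wall1971}
C.~T.~C. Wall, ``Geometrical connectivity I,'' \emph{Journal of the London Mathematical Society (2)}, vol.~3, pp. 597--604, 1971.

\bibitem{Hirsch1976}
M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.

\bibitem{Akyildiz1989}
E.~Akyildiz and J.~B. Carrell, ``A generalization of the Kostant--Macdonald identity,'' \emph{Proceedings of the National Academy of Sciences USA}, vol.~86, pp. 3934--3937, 1989.

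\bibitem{Slotine1987}
J.-J.~E. Slotine and W.~Li, ``On the adaptive control of robot manipulators,'' \emph{International Journal of Robotics Research}, vol.~6, no.~3, pp. 49--59, 1987.

\bibitem{Edelman1995}
A.~Edelman and E.~Kostlan, ``How many zeros of a random polynomial are real?'' \emph{Bulletin of the American Mathematical Society}, vol.~32, pp. 1--37, 1995.

\end{thebibliography}

\end{document}
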